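# Approximate DBSCAN for All Radii under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Yi showed how to publish the spans of DBSCAN clusters under pure differential privacy (DP), provided that the radius is fixed in advance. We ask what it costs not to fix it. The answer is a constant factor: any private mechanism for one radius can be converted into one whose output is valid for all radii $\alpha\ge\alpha_0$ simultaneously. We also determine the optimal error. In $d$ dimensions, all radii can be released with approximation ratio $3+\eta$ and additive error $O((d^2+d\log\frac1{\alpha_0})/\varepsilon)$ in MinPts, whereas the bound of Qiu and Yi for a single radius grows as $d^{\Theta(d)}$. For small constant $\eta$ we prove a matching lower bound, which holds even for a single radius and uses algebraic geometry codes. For ratios above $7$, the optimal error drops to $\Theta(\frac d\varepsilon\log\frac d{\alpha_0})$. Our results are information-theoretic.

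## 1 Introduction

### 1.1 DBSCAN and Spans

Let $P$ be a finite multiset in $[0,1]^d$, and let $\mathbf B(l,\alpha)$ be the open Euclidean ball of radius $\alpha$ around $l$. We write $m$ for MinPts. In DBSCAN [6], a point $p\in P$ is *$(\alpha,m)$-core* if $\mathbf B(p,\alpha)$ holds at least $m$ points of $P$. Join two core points when their distance is below $\alpha$. The connected components are the *$(\alpha,m)$-clusters*. The *span* of a cluster $C$ formed at radius $\alpha$ is $\operatorname{Span}(C)=\bigcup_{p\in C}\mathbf B(p,\alpha)$.

Qiu and Yi [17] proved that accurate cluster labels cannot be published under DP. They proposed to publish spans, with the following version of the guarantee of Gan and Tao [8].

**Definition 1.1 ([17]).** Let $0\le\tau<m$. A family $\mathcal S$ of sets, also called spans, is *$(\rho,\tau)$-approximate at radius $\alpha$* if

1. every $(\alpha,m)$-cluster is contained in some $S\in\mathcal S$, and
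2. every $S\in\mathcal S$ is contained in the span of some $(\rho\alpha,m-\tau)$-cluster.

A mechanism is *$(\rho,\tau;\beta)$-accurate* if, on every input, its output is $(\rho,\tau)$-approximate with probability at least $1-\beta$. Qiu and Yi proved that $\rho\ge3$ and $\tau=\Omega(\frac1\varepsilon\log\frac1{\rho\alpha})$ are necessary. They achieved $\rho=3+\eta$ with
$$\tau=O\Big(\big(1+8\sqrt d/\eta\big)^d\cdot\frac d\varepsilon\log\frac d{\alpha\beta}\Big).\tag{1}$$

### 1.2 The Choice of Radius

The radius is the parameter to which DBSCAN is sensitive. Without privacy, OPTICS [1] and HDBSCAN [3] avoid choosing it: they fix $m$ and compute the clusters for every $\alpha$. The mechanism of [17] has the opposite property. As its authors note, one can change $m$ for free, but a new radius needs a new grid, and hence more privacy budget. Covering $[\alpha_0,1)$ by composition multiplies (1) by $\Theta(\log\frac1{\alpha_0})$.

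Can the radius be made free instead? Let $\tau_{\rm one}$ be the least integer $\tau$ such that, for every $m>\tau$, some $\varepsilon$-DP mechanism is $(\rho,\tau;0.1)$-accurate at the single radius $\alpha_0$. Define $\tau_{\rm all}$ in the same way for mechanisms that must be correct at all $\alpha\in[\alpha_0,1)$ simultaneously.

**Theorem 1.2.** Fix $\rho>3$, and let $\varepsilon\le1$ and $\alpha_0\le1/(25\rho^2)$. With constants depending only on $\rho$, both $\tau_{\rm one}$ and $\tau_{\rm all}$ are
$$\Theta\Big(\frac{d^2+d\log(1/\alpha_0)}{\varepsilon}\Big)\ \text{ if }\rho\le3.001,\qquad\qquad\Theta\Big(\frac{d\log(d/\alpha_0)}{\varepsilon}\Big)\ \text{ if }\rho>7.$$
The first upper bound and the second lower bound hold for every $\rho>3$.

### 1.3 Our Contributions

**(1) All-radius DP-DBSCAN (Section 3).** We define the problem and show that ratio exactly $3$ is impossible for it, whatever the value of $\tau$.

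**(2) A quadratic lower bound (Section 4).** Locating one cluster privately costs about $d/\varepsilon$ points, up to a logarithm. We show that deciding which clusters are connected costs $\Omega(d^2/\varepsilon)$, even with constant slack in the ratio.

**(3) Optimal mechanisms (Section 5).** We give a single-radius mechanism that matches the lower bounds. We then give a black-box reduction from all radii to one radius, which works at every ratio.

**(4) Two pure-DP building blocks (Section 6).** The first finds dense balls at all scales at once, in any metric space, with the same error as selecting one ball. The second distinguishes heavy sets from empty ones in an overlapping family. The size of the family enters its threshold only through an additive logarithm.

### 1.4 Other Related Work

The closest multi-scale results find the heavy nodes of a tree [2, 11, 19], most recently with optimal error under pure DP [21]. They use the fact that two nodes are nested or disjoint. Balls do not have this property, and replacing them by shifted trees loses factors that grow with $d$. Our first building block needs no tree. It is a private counterpart of the classical greedy selection of disjoint balls, smallest first. The coverage step in Section 5.2 is in the spirit of private maximum coverage [13].

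Our second building block is related to query release with relative error. The PREM framework [10] has polylogarithmic additive error under approximate DP, but its pure-DP bound grows as $\sqrt{|P|}$. So do the optimal additive bounds for general queries [7, 20]. Like these works, we use multiplicative weights [14], and like [7, 20] we sample only a transcript of updates. Our analysis borrows the recursive repair procedure from Moser's proof of the local lemma [16].

Our lower bounds build on the packing method [15]. Goh and Hatami [12] used number fields to construct point–line arrangements with constant randomized communication cost. Lemma 4.2 is a function-field analogue of their idea. Algebraic geometry codes were used earlier to create constant gaps between distances by Rubinstein [18].

## 2 Preliminaries

Two datasets are neighbors if one is obtained from the other by adding a point. A mechanism is $\varepsilon$-DP if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighbors. We use composition, post-processing and group privacy [4]. We write $P(B)$ for the number of points of $P$ in $B$, and $x_+$ for $\max\{x,0\}$.

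**Theorem 2.1 (Exponential mechanism [5]).** Sample $o$ from a countable set with probability proportional to a summable weight $\pi(o)e^{g_P(o)}$, where $\pi$ does not depend on $P$. Suppose that adding a point changes every $g_P(o)$ by an amount in a fixed interval of length $\varepsilon$. Then the mechanism is $\varepsilon$-DP.

To analyze such mechanisms we use the *injection principle*: if an injective map on a set $O$ of outcomes multiplies every weight by at least $\lambda$, then $\Pr[O]\le1/\lambda$.

**Theorem 2.2 (AboveThreshold [4, Theorem 3.23]).** Add $\operatorname{Lap}(2/\varepsilon)$ noise to a threshold and independent $\operatorname{Lap}(4/\varepsilon)$ noise to each count in a list. Returning the index of the first noisy count that reaches the noisy threshold, if there is one, is $\varepsilon$-DP.

A *$\delta$-net* is a maximal subset of the cube with pairwise distances at least $\delta$. Every location is at distance less than $\delta$ from it. By comparing volumes, it has at most $(1+\sqrt d/\delta)^d$ points, of which at most $(1+2r/\delta)^d$ lie in any ball of radius $r$.

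We also use *monotonicity*: if the radius grows or MinPts shrinks, then each old cluster is contained in a new cluster, and the same holds for their spans.

## 3 All-Radius DBSCAN under DP

**Definition 3.1.** A mechanism that outputs $(\mathcal S_\alpha)_{\alpha_0\le\alpha<1}$ is *$(\rho,\tau;\beta)$-accurate for all radii* if the following holds on every input. With probability at least $1-\beta$, every $\mathcal S_\alpha$ is $(\rho,\tau)$-approximate at radius $\alpha$.

The analyst may therefore choose $\alpha$ after inspecting the output. The two-point bridge that gives $\rho\ge3$ in [17] now gives a strict inequality.

**Lemma 3.2.** If $\varepsilon\le1$ and $\alpha_0\le1/4$, then no $\varepsilon$-DP mechanism is $(3,\tau;0.1)$-accurate for all radii, for any $\tau<m$.

*Proof.* We work on one edge of the cube. Let $a$ be the infimum of the rational $\alpha$ for which some span of $\mathcal S_\alpha$ contains both $0$ and $1$. For $t\in(0,0.1)$, let $P_t$ have $m$ points at each of $0$, $t$ and $1$.

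For $\alpha\le(1-t)/3$, the points at $1$ are at distance at least $3\alpha$ from the others. By Condition 2, $a\ge(1-t)/3$ with probability at least $0.9$.

Now add two points that trisect $[t,1]$. For every $\alpha>(1-t)/3$ all points form one cluster, so $a>(1-t)/3$ has probability at most $0.1$. On $P_t$, this event has probability at most $0.1e^2<0.74$.

Hence $a=(1-t)/3$ with probability at least $0.16$ on $P_t$, and at least $0.16e^{-3\varepsilon m}$ on the empty dataset. This cannot hold for infinitely many $t$. ∎

## 4 Lower Bounds

Both bounds in this section concern a single radius. They bound $m$ from below, and taking $m=\tau+1$ turns them into bounds on $\tau_{\rm one}$. The first is the packing argument of [17] in $d$ dimensions.

**Theorem 4.1.** Let $\rho\ge1$ and $\alpha\le1/(25\rho^2)$. A $(\rho,\tau;0.1)$-accurate $\varepsilon$-DP mechanism requires $m\ge\frac1\varepsilon\big(\frac d2\ln\frac d\alpha-0.11\big)$.

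*Proof.* The unit ball has volume at most $(5/\sqrt d)^d$, so a $\rho\alpha$-net has $N\ge(\sqrt d/(5\rho\alpha))^d\ge(d/\alpha)^{d/2}$ points. On $m$ copies of a net point, a correct output covers that net point and no other. These $N$ events are disjoint. Each has probability at least $0.9e^{-\varepsilon m}$ on the empty dataset, so $0.9Ne^{-\varepsilon m}\le1$. ∎

For the quadratic bound, we surround one cluster with exponentially many others, each representing a line in an incidence structure. The output will reveal which lines contain no data. We first embed such a structure with a constant gap.

**Lemma 4.2.** There is $c>0$ such that for all large $d$ the following exist: integers $2^{cd}\le D\le W\le2^d$, a set of $DW$ *sites*, and a family $\Lambda$ of $DW$ sets of sites, called *lines*, with these properties.

1. Every line has $D$ sites, every site is on $D$ lines, and two lines share at most one site.
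2. There are unit vectors $\varphi_v,u_\ell\in\mathbb R^d$ for the sites and lines such that $\langle\varphi_v,u_\ell\rangle=\frac1{16}$ if $v\in\ell$, and $\langle\varphi_v,u_\ell\rangle\le\frac1{112}$ otherwise. Moreover, $\langle u_\ell,u_{\ell'}\rangle\le0.15$ for $\ell\ne\ell'$.

*Proof.* Let $q=256$. For each $j\ge1$, the tower of Garcia and Stichtenoth [9] provides a function field over $\mathbb F_q$ with genus $g<16^j$ and more than $\nu=15\cdot16^j$ rational places. Take the largest $j$ with $q^2\nu\le d$, so that $\nu=\Omega(d)$. Fix distinct rational places $\mathfrak p_0,\dots,\mathfrak p_\nu$.

Let $k=\lfloor\nu/14\rfloor$. Let $F_1\subseteq F_2$ be the spaces of functions with no pole outside $\mathfrak p_0$ and with pole order there at most $k$ and $2k$, respectively. Riemann's inequality gives $\dim F_1\ge k+1-g\ge\nu/210$. Also $\dim F_2\le2k+1\le\nu$. So $D=|F_1|$ and $W=|F_2|$ lie in the required range. A nonzero element of $F_2$ vanishes at no more than $2k\le\nu/7$ places.

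Sites are pairs $(x,y)\in F_1\times F_2$. Each $(a,b)\in F_1\times F_2$ defines the line $\{(x,ax+b):x\in F_1\}$. Property 1 holds because products of two elements of $F_1$ lie in $F_2$, and we are working in a field.

Index the coordinates by $\{1,\dots,\nu\}\times\mathbb F_q^2$, and pad with zeros. Let $\varphi_{(x,y)}$ be the normalized indicator vector of the $\nu$ triples $(i,x(\mathfrak p_i),y(\mathfrak p_i))$. Let $u_{(a,b)}$ be that of the $q\nu$ triples $(i,\xi,a(\mathfrak p_i)\xi+b(\mathfrak p_i))$ with $\xi\in\mathbb F_q$. Then
$$\langle\varphi_{(x,y)},u_{(a,b)}\rangle=\frac{|\{i\ge1:(y-ax-b)(\mathfrak p_i)=0\}|}{16\nu},$$
which gives the first two claims of Property 2. Two distinct lines reduce to the same line of $\mathbb F_q^2$ at no more than $\nu/7$ places. At every other place their reductions share at most one point. So their inner product is at most $\frac17+\frac1{256}<0.15$. ∎

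**Theorem 4.3.** Let $\varepsilon\le1$, $\alpha\le1/8$ and $\rho\le3.001$, and let $d$ be sufficiently large. For any $\tau<m$, a $(\rho,\tau;0.1)$-accurate $\varepsilon$-DP mechanism requires $m=\Omega(d^2/\varepsilon)$.

*Proof.* **The datasets.** Put the origin at the center of the cube and use $\alpha$ as the unit of length. Define
$$h_v=\varphi_v/16,\qquad x_\ell=1.0019\,u_\ell,\qquad y_\ell=2.0018\,u_\ell,\qquad z_\ell=3.0017\,u_\ell .$$
All these locations lie in the cube. Lemma 4.2 gives three estimates:

- If $v\in\ell$, then $\|x_\ell-h_v\|^2=1.0019^2-1.0038/256<1$.
- If $v\notin\ell$, then $\|z_\ell-h_v\|^2\ge\|z_\ell\|^2+(7-6.0034)/1792>\rho^2$.
- If $\ell'\ne\ell$ and $\lambda\ge1$, then $\|z_\ell-\lambda u_{\ell'}\|^2\ge\|z_\ell\|^2+\lambda(\lambda-0.91)>\rho^2$.

Let $P_0$ have $m$ points at the origin and $m$ at each $z_\ell$. Given a multiset $H$ of sites and a set $T\subseteq\Lambda$, form $P(H,T)$ from $P_0$ by adding $h_v$ for each $v\in H$ and the *bridge* $\{x_\ell,y_\ell\}$ for each $\ell\in T$.

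For an output of the mechanism, let $G$ be the set of lines $\ell$ such that no span contains both $0$ and $z_\ell$. A correct output on $P(H,T)$ has two properties.

(a) *If $\ell\notin T$ and $H$ has no site on $\ell$, then $\ell\in G$.* Here the points at $z_\ell$ are at distance more than $\rho$ from all other points. The span of their $(\rho,m-\tau)$-cluster misses $0$, and the span of any other such cluster misses $z_\ell$.

(b) *If $\ell\in T$ and $H$ has at least $m$ sites on $\ell$, counted with multiplicity, then $\ell\notin G$.* For any such site $v$, the sequence $0,h_v,x_\ell,y_\ell,z_\ell$ is a chain of core points with steps shorter than $1$.

**Hiding a set of empty lines.** Let $E$ contain each line independently with probability $\theta=\frac{\ln D}{4D}$. Its expected size is $\omega=\frac14W\ln D$. A site *survives* if it lies on no line of $E$. Put
$$\gamma=(1-\theta)^{D-1}\ge D^{-1/2},\qquad m'=\max\{m,12d\}.$$
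Let $H$ contain each surviving site with an independent Poisson multiplicity of mean $4m'/(\gamma D)$. Call $(E,H)$ *good* if $\omega/2\le|E|\le2\omega$, $|H|\le40m'W$, and every line outside $E$ carries at least $m$ sites of $H$.

The first condition holds with probability $1-o(1)$ as $d\to\infty$. The second holds with probability at least $0.9$, since $\mathbf E|H|\le4m'W$. For the third, condition on $\ell\notin E$. No other line contains two sites of $\ell$, so these sites survive independently, each with probability $\gamma$. By Chernoff bounds, at least $\gamma D/2$ survive, except with probability $e^{-\sqrt D/8}$. Their total multiplicity is then at least $m'$, except with probability $e^{-m'/4}\le e^{-3d}$. There are at most $4^d$ lines, so the third condition holds with probability $1-o(1)$. Thus $(E,H)$ is good with probability at least $1/2$.

**A few bridges suffice.** Bridging every line outside $E$ would add too many points for a packing argument. We bridge a random few, and use the fact that the mechanism cannot tell which.

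Fix a good pair. Let $T$ contain each line outside $E$ independently with probability $1/D$, and run the mechanism on $P(H,T)$. By (a) and (b), with probability at least $0.9$ we have $E\subseteq G$ and $G\cap T=\emptyset$.

Fix a value $G_0$ of $G$. Every value of $T$ splits uniquely as $T_0\cup T_1$, with $T_0\cap G_0=\emptyset$ and $T_1\subseteq G_0\setminus E$. Adding a line to $T$ multiplies its probability by $1/(D-1)$ and adds two data points. Since $e^{-2\varepsilon}\ge1/8$,
$$\Pr[T=T_0\cup T_1,\ G=G_0]\ge(8D)^{-|T_1|}\Pr[T=T_0,\ G=G_0].$$
Summing over $T_0$ and $T_1$ gives
$$\Pr[G=G_0]\ge\Big(1+\frac1{8D}\Big)^{|G_0\setminus E|}\Pr[G=G_0,\ G\cap T=\emptyset].$$
The factor is at least $32$ when $|G_0\setminus E|\ge40D$. Therefore
$$\Pr[G\cap T=\emptyset,\ |G\setminus E|\ge40D]\le1/32.$$

Also $|T|\le10W$ with probability at least $0.9$, and $40D\le\omega$ for large $d$. So for some fixed $T$ with $|T|\le10W$, the event "$E\subseteq G$ and $|G|\le3\omega$" has probability at least $1/2$. For this $T$, the dataset $P(H,T)$ has at most $60m'W$ points beyond $P_0$. By group privacy, the same event has probability at least $\frac12e^{-60\varepsilon m'W}$ on $P_0$.

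**Packing.** Run the mechanism on $P_0$ and draw $(E,H)$ independently. We have shown that
$$\Pr[E\subseteq G,\ |G|\le3\omega,\ |E|\ge\omega/2]\ge\tfrac14e^{-60\varepsilon m'W}.$$
A fixed $G$ of size at most $3\omega$ has at most $2^{3\omega}$ subsets. Each subset of size at least $\omega/2$ equals $E$ with probability at most $\theta^{\omega/2}$. The left side is therefore at most $(64\theta)^{\omega/2}\le D^{-\omega/4}$, and
$$60\varepsilon m'W+\ln4\ \ge\ \tfrac1{16}W\ln^2D .$$
Hence $m'=\Omega(d^2/\varepsilon)$. For large $d$ this exceeds $12d$, so $m'=m$. ∎

## 5 DP-DBSCAN on Anchors and Emptiness Tests

### 5.1 Building Blocks

We use two results that are proved in Section 6. A ball $B$ is open, and is specified by its center $c_B$ and radius $r_B>0$.

**Theorem 5.1 (Anchors).** Let $\mathcal B$ be a family of $M$ balls in any metric space. There is an $\varepsilon$-DP mechanism that outputs a family $\mathcal A\subseteq\mathcal B$ of *anchors* such that, with probability at least $1-\beta$:

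1. every $A\in\mathcal A$ has $P(A)\ge m-\frac{64}\varepsilon\ln\frac{6M}\beta$;
2. for every $B\in\mathcal B$ with $P(B)\ge m$, some $A\in\mathcal A$ has $\operatorname{dist}(c_A,c_B)+r_A\le13r_B$.

**Theorem 5.2 (Emptiness test).** Let $\mathcal Q$ be an indexed family of $M$ nonempty subsets of a finite set $Y$. Suppose that each has at most $\kappa$ elements and meets at most $\Delta$ members of $\mathcal Q$, itself included. There are a threshold
$$t=O\Big(\frac{\log(2\kappa)\log(2\Delta)+\log(M/\beta)}\varepsilon\Big)$$
and an $\varepsilon$-DP mechanism on multisets $X$ over $Y$ with the following guarantee. With probability at least $1-\beta$, it reports every $Q$ with $X(Q)\ge t$ and no $Q$ with $X(Q)=0$.

### 5.2 One Radius

The mechanism of [17] estimates the count of every neighborhood. We need less. We first find a region in which every data point is a core point under the relaxed parameters. A neighborhood may then be accepted as soon as it contains *one* data point of that region.

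**Theorem 5.3.** Let $\alpha>0$, $0<\sigma\le1/8$ and $N=(1+\sqrt d/(\sigma\alpha))^d$. For all $m>\tau$, there are $\varepsilon$-DP mechanisms that are $(\rho,\tau;\beta)$-accurate at radius $\alpha$ with

(a) $\rho=3+8\sigma$ and $\tau=O\big(1+\frac1\varepsilon(d^2\log^2\frac1\sigma+\log\frac{2N}\beta)\big)$;

(b) $\rho=7+16\sigma$ and $\tau=O\big(1+\frac1\varepsilon\log\frac{2N}\beta\big)$.

*Proof.* Let $Y$ be a $\sigma\alpha$-net. Round every location $l$ to a nearest net point $\bar l$, with a fixed rule for ties. The *cell* of $y$ is the set of locations that round to $y$. Let $X$ be the rounded dataset, let $r=(1+2\sigma)\alpha$, and let $Q_y=Y\cap\mathbf B(y,r)$ for $y\in Y$. Every $(\alpha,m)$-core point $p$ has $X(Q_{\bar p})\ge m$.

The family $(Q_y)$ has $\kappa\le(5+2/\sigma)^d$ and $\Delta\le\kappa^2$. In case (a), let $t$ be the threshold of Theorem 5.2 for this family with parameters $\varepsilon/2$ and $\beta/2$. In case (b), let $t=1$. Put
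$$s=\tfrac2\varepsilon\ln\tfrac{2N}\beta,\qquad\theta=m-t-s,\qquad\tau=\lceil t+2s\rceil .$$

> **Algorithm 1: One radius**
> 1. Sample $I\subseteq Y$ with probability proportional to $\exp\big(\frac\varepsilon2(X(U_I)-\theta|I|)\big)$, where $U_I=\bigcup_{c\in I}Q_c$.
> 2. In case (a), run the emptiness test on the restriction of $X$ to $U_I$, and let $Z=\{y:Q_y\text{ is reported}\}$. In case (b), let $Z=\{y:Q_y\cap U_I\ne\emptyset\}$.
> 3. Join members of $Z$ at distance less than $r$. For each connected component, output the union of its cells.

Each of the first two steps is $\frac\varepsilon2$-DP.

Fix $y$ and condition on $I\setminus\{y\}$. Let $g_y=X(Q_y\setminus U_{I\setminus\{y\}})$. The conditional odds that $y\in I$ are $e^{\varepsilon(g_y-\theta)/2}$. By a union bound, with probability at least $1-\beta/2$, every $y\in I$ has $g_y\ge\theta-s$ and every $y\notin I$ has $g_y\le\theta+s$. It follows that:

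- $X(Q_c)\ge m-\tau\ge1$ for every $c\in I$;
- $X(Q_y\cap U_I)\ge t$ whenever $X(Q_y)\ge m$.

Assume this event and, in case (a), that the test succeeds.

For Condition 1, the second item shows that $\bar p\in Z$ for every core point $p$. Core points at distance below $\alpha$ round to net points at distance below $r$. So each cluster lies in one output span.

For Condition 2, note that two locations that round into the same $Q_c$ are at distance less than $2(1+3\sigma)\alpha\le3\alpha$. So every data point that rounds into $U_I$ is $(3\alpha,m-\tau)$-core. We assign such a point $p_y$ to each $y\in Z$, with $\operatorname{dist}(p_y,y)<\lambda\alpha$.

- In case (a), some data point rounds into $Q_y\cap U_I$, and we may take $\lambda=1+3\sigma$.
- In case (b), $y$ is within $2r$ of some $c\in I$. Any data point that rounds into $Q_c$ gives $\lambda=3+7\sigma$.

If $y$ and $y'$ are joined, then $\operatorname{dist}(p_y,p_{y'})<2\lambda\alpha+r=\rho\alpha$. The points $p_y$ of a component therefore lie in one $(\rho\alpha,m-\tau)$-cluster. The cell of $y$ lies in $\mathbf B(p_y,\rho\alpha)$, and hence in the span of that cluster. ∎

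### 5.3 From One Radius to All Radii

The anchors tell each point the scale at which it matters. At much smaller radii, the point is near no core point and can be dropped. At much larger radii, it is next to a known dense spot that can stand in for it. Each point therefore spends privacy budget at only a constant number of scales.

Fix $0<\sigma\le1/8$. Let $\alpha_j=(1+\sigma)^j\alpha_0$ for $0\le j\le K$, where $K$ is least with $\alpha_K\ge1$. Put
$$a_j=(1+2\sigma)\alpha_j,\qquad J=\lceil\log_{1+\sigma}(28/\sigma)\rceil,\qquad M=(K+1)(1+\sqrt d/\alpha_0)^d .$$
Note that $J$ depends only on $\sigma$.

**Theorem 5.4.** Let $\rho\ge1$ and $m>\tau\ge\frac{128}\varepsilon\ln\frac{12M}\beta$. Suppose that for each $j$ there is an $\frac\varepsilon{2J}$-DP mechanism $\mathcal M_j$ that is $(\rho,\tau;\frac\beta{2K+2})$-accurate at radius $a_j$. Then Algorithm 2 is $\varepsilon$-DP and $((1+6\sigma)\rho,\tau;\beta)$-accurate for all radii.

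> **Algorithm 2: All radii**
> 1. Apply Theorem 5.1, with parameters $\varepsilon/2$ and $\beta/2$, to the balls $\mathbf B(y,2\alpha_j)$ with $y$ in an $\alpha_0$-net and $0\le j\le K$. Let $\hat r(l)=\min_{A\in\mathcal A}(\operatorname{dist}(l,c_A)+r_A)$, with $\min\emptyset=\infty$.
> 2. At scale $j$, call a point $p$ *deep* if $\hat r(p)\le\sigma\alpha_j$, and *active* if $\sigma\alpha_j<\hat r(p)\le28\alpha_j$. Call an anchor *small* if its radius is at most $\sigma\alpha_j$.
> 3. Let $P_j$ consist of the active points and $m$ copies of the center of each small anchor.
> 4. Run $\mathcal M_j$ on $P_j$, and enlarge each span by the closed balls of radius $\sigma\alpha_j$ around its locations. Output the result for every $\alpha\in[\alpha_0,1)$ with $\alpha\le\alpha_j<(1+\sigma)\alpha$.

*Proof.* Given $\mathcal A$, a point is active at no more than $J$ scales. Adding it to $P$ adds one point to each of those datasets $P_j$ and leaves the others unchanged. Privacy follows by composition.

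With probability at least $1-\beta$, all the invoked mechanisms succeed. Assume this, and fix $j$.

*Condition 1.* Let $p$ be $(\alpha_j,m)$-core, and let $y$ be a net point within $\alpha_0$ of it. The ball $\mathbf B(y,2\alpha_j)$ contains $\mathbf B(p,\alpha_j)$, so $\hat r(y)\le26\alpha_j$ by Theorem 5.1. Hence every data point in $\mathbf B(p,\alpha_j)$ is active or deep.

For an active point $q$, let $q'=q$. For a deep point $q$, let $q'$ be the center of an anchor attaining $\hat r(q)$. This anchor is small, and $\operatorname{dist}(q,q')\le\sigma\alpha_j$. So the map $q\mapsto q'$ takes pairs at distance below $\alpha_j$ to pairs in $P_j$ at distance below $a_j$.

If $\mathbf B(p,\alpha_j)$ contains a deep point $q$, then $\mathbf B(p',a_j)$ contains $m$ copies of $q'$. Otherwise it contains at least $m$ active points. In both cases $p'$ is $(a_j,m)$-core in $P_j$. Thus each $(\alpha_j,m)$-cluster of $P$ maps into one cluster of $P_j$, and so into one span. The enlarged span contains the original cluster.

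*Condition 2.* For $v\in P_j$, let $v^\circ=v$ if $v$ is an active point. Otherwise let $v^\circ$ be a data point in the small anchor from which $v$ came. Put $R=\rho a_j+2\sigma\alpha_j$.

Suppose that $v$ is $(\rho a_j,m-\tau)$-core in $P_j$. Then $\mathbf B(v,\rho a_j)$ contains either $m-\tau$ active points or the center of a small anchor. Every anchor holds at least $m-\tau$ points of $P$. In both cases $v^\circ$ is $(R,m-\tau)$-core in $P$.

The map $v\mapsto v^\circ$ also takes pairs at distance below $\rho a_j$ to pairs at distance below $R$. So each $(\rho a_j,m-\tau)$-cluster $C'$ of $P_j$ maps into one $(R,m-\tau)$-cluster $C$ of $P$. The enlargement of $\operatorname{Span}(C')$ is contained in $\operatorname{Span}(C)$.

Finally, every radius $\alpha$ served by scale $j$ has $\alpha\le\alpha_j$ and $R\le(1+4\sigma)(1+\sigma)\rho\alpha\le(1+6\sigma)\rho\alpha$. Monotonicity gives both conditions at $\alpha$. ∎

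**Corollary 5.5.** Fix $\eta\in(0,1]$, and let $\varepsilon\le1$ and $\alpha_0\le1/4$. For all $m>\tau$, there are $\varepsilon$-DP mechanisms that are $(\rho,\tau;\beta)$-accurate for all radii with

(a) $\rho=3+\eta$ and $\tau=O\big(\frac1\varepsilon(d^2+d\log\frac1{\alpha_0}+\log\frac1\beta)\big)$;

(b) $\rho=7+\eta$ and $\tau=O\big(\frac1\varepsilon(d\log\frac d{\alpha_0}+\log\frac1\beta)\big)$.

*Proof.* Use Theorem 5.3 inside Theorem 5.4 with $\sigma=\eta/70$. Then $J=O(1)$ and $K=O(\log\frac1{\alpha_0})$. The ratios are $(3+8\sigma)(1+6\sigma)\le3+\eta$ and $(7+16\sigma)(1+6\sigma)\le7+\eta$. ∎

*Proof of Theorem 1.2.* Clearly $\tau_{\rm one}\le\tau_{\rm all}$. Corollary 5.5 gives the upper bounds. Theorems 4.1 and 4.3 with $m=\tau_{\rm one}+1$ give the lower bounds. For bounded $d$, Theorem 4.1 alone suffices. ∎

## 6 Two Pure-DP Building Blocks

### 6.1 Anchors

Processing the balls from small to large would test the same point at every scale. Instead, we sample a packing of dense balls without regard to their sizes. If a chosen ball is far too large, it can hide only one small dense spot, because two spots could replace it. One search per chosen ball finds that spot.

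*Proof of Theorem 5.1.* Define $\operatorname{gap}(A,B)=\operatorname{dist}(c_A,c_B)-r_A-r_B$. The triangle inequality gives
$$\operatorname{gap}(A,C)\le\operatorname{gap}(A,B)+2r_B+\operatorname{gap}(B,C).\tag{2}$$
Say that $A$ and $B$ *conflict* if $\operatorname{gap}(A,B)<2\min\{r_A,r_B\}$. Every ball conflicts with itself, and balls that do not conflict are disjoint.

Let $s=\frac{16}\varepsilon\ln\frac{6M}\beta$ and $w(B)=\min\{P(B)-m+3s,\ s\}$. Call $B$ *full* if $P(B)\ge m-2s$, that is, if $w(B)=s$.

> **Algorithm 3: Anchors**
> 1. Sample a family $I\subseteq\mathcal B$ in which no two distinct balls conflict, with probability proportional to $\exp(\frac\varepsilon2\sum_{A\in I}w(A))$.
> 2. For $A\in I$, let $\mathcal B_A$ consist of the balls $B$ that conflict with $A$ and have $\operatorname{gap}(B,A')\ge4r_B$ for all $A'\in I\setminus\{A\}$.
> 3. For each $A\in I$, run AboveThreshold on the counts of the balls in $\mathcal B_A$, in order of nondecreasing radius, with budget $\varepsilon/2$ and threshold $m-s$.
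> 4. Output $I$ together with the balls returned in Step 3.

**Privacy.** The balls of $I$ are disjoint, so a new point raises the sum in Step 1 by an amount in $[0,1]$. That step is $\frac\varepsilon2$-DP.

Suppose that $B\in\mathcal B_A$ meets $B'\in\mathcal B_{A'}$, where $A\ne A'$ and $r_{B'}\le r_B$. By (2), $\operatorname{gap}(B,A')<0+2r_{B'}+2r_{B'}\le4r_B$, which contradicts $B\in\mathcal B_A$. So a point affects at most one run in Step 3, and that step is $\frac\varepsilon2$-DP.

**Accuracy.** Consider three kinds of moves, each allowed only when its result is conflict-free:

(i) delete a ball $A$ with $P(A)\le m-4s$;

(ii) insert a full ball;

(iii) delete one ball and insert two full balls.

There are at most $3M^3$ moves. Each is injective and raises $\sum_{A\in I}w(A)$ by at least $s$. By the injection principle, the probability that some move applies to $I$ is at most $3M^3e^{-\varepsilon s/2}\le\beta/2$.

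Step 3 uses at most $2M$ noise variables. All have magnitude below $s/2$, except with probability $2Me^{-\varepsilon s/16}\le\beta/2$. In that case every returned ball is full, and no run passes over a ball with at least $m$ points.

Assume both events. Property 1 holds because (i) does not apply. For Property 2, let $P(B)\ge m$ and $r=r_B$, and suppose that no ball of $I$ satisfies the required inequality. Then every $A\in I$ with $\operatorname{gap}(A,B)<4r$ has $r_A>4r$, since otherwise $\operatorname{dist}(c_A,c_B)+r_A<5r+2r_A\le13r$.

As (ii) does not apply, $B$ conflicts with some $A\in I$. If another $A'\in I$ had $\operatorname{gap}(B,A')<4r$, then (2) would give
$$\operatorname{gap}(A,A')<8r<2\min\{r_A,r_{A'}\},$$
a conflict inside $I$. Hence $B\in\mathcal B_A$, and the run for $A$ returns a full ball $B^*$ of radius at most $r$.

Neither $B$ nor $B^*$ conflicts with a ball of $I\setminus\{A\}$. As (iii) does not apply, they must conflict with each other, or be equal. So $\operatorname{dist}(c_{B^*},c_B)+r_{B^*}\le5r$. ∎

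### 6.2 The Emptiness Test

We sample a transcript of multiplicative updates. A transcript that gives a wrong answer can be extended to a much more likely one, so the injection principle bounds the failure probability. Two features keep $\log M$ from being multiplied by $\log\kappa$. The prior makes consecutive updates on overlapping sets cheap, and a penalty term rewards the repair of a whole neighborhood.

*Proof of Theorem 5.2.* We may assume $\Delta\le M$. Put
$$L=\lceil\log_2\kappa\rceil+1,\qquad s=\frac3\varepsilon\max\Big\{L\ln(288\Delta^2),\ \ln\frac{12M}\beta\Big\},\qquad t=10s .$$

**The mechanism.** A *state* is a function $f:Y\to\{0,\dots,L\}$. It gives a set $Q$ the mass $\mu_f(Q)=\sum_{y\in Q}2^{f(y)-L}$, and it *reports* $Q$ if $\mu_f(Q)\ge1$. The *defect* of $Q\in\mathcal Q$ is
$$\delta_f(Q)=\begin{cases}(s-X(Q))_+&\text{if }Q\text{ is reported},\\(X(Q)-9s)_+&\text{otherwise}.\end{cases}$$
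Call $Q$ *defective* if $\delta_f(Q)>0$. A wrongly answered set has defect at least $s$. Let $V(f)$ be the largest total defect of a pairwise disjoint subfamily of $\mathcal Q$, and let
$$\Phi(f)=\sum_{y\in Y}X(y)f(y)-8s\,\mu_f(Y).$$

A *letter* is a pair $(Q,o)$ with $o\in\{-1,0,1\}$. It adds $o$ to $f$ on $Q$ and clips the result to $[0,L]$. A finite word $w$, applied to the zero state, gives a state $f_w$.

A letter in a word has weight $\frac1{12\Delta}$ if its set meets the set of the preceding letter. Every other letter, including the first, has weight $\frac1{12M}$. Let $\pi(w)$ be the product of these weights. The possible next letters always have total weight at most $1/2$, so $\sum_w\pi(w)\le2$.

The mechanism samples $w$ with probability proportional to
$$\pi(w)\exp\Big(\frac\varepsilon3\Big(\frac{\Phi(f_w)}L-V(f_w)\Big)\Big)\tag{3}$$
and reports according to $f_w$.

**Privacy.** A new point changes $\Phi/L$ by an amount in $[0,1]$. It changes the total defect of each disjoint subfamily by at most $1$, and hence changes $V$ by at most $1$. Theorem 2.1 applies with the interval $[-\varepsilon/3,2\varepsilon/3]$.

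**One correction.** Every defective set $Q$ has a *correcting letter* that raises $\Phi$ by at least $s$.

- If $Q$ is not reported, use $(Q,1)$. Since $\mu_f(Q)<1$, no element of $Q$ is at level $L$. The first term of $\Phi$ grows by $X(Q)>9s$, and the mass grows by $\mu_f(Q)<1$.
- If $Q$ is reported, use $(Q,-1)$. Its elements at level $0$ have total mass at most $\kappa2^{-L}\le1/2$. The rest have mass at least $1/2$, which is halved. So the second term of $\Phi$ grows by at least $2s$, while the first falls by at most $X(Q)<s$.

**Repairing a neighborhood.** The following procedure extends a word. Its choices follow a fixed order on $\mathcal Q$.

> **Fix$(Q)$:** Append the correcting letter of $Q$. Then, while some defective set $Q'$ meets $Q$, call Fix$(Q')$ and afterwards append $(Q,0)$.

Let $w$ be a word whose state gives a wrong answer. Run Fix on its first wrongly answered set $Q_0$. Each call raises $\Phi$ by at least $s$, and there are finitely many states, so the process ends. Let $k$ be the number of calls and let $w'$ be the resulting word. Exactly $2k-1$ letters were appended. Each of them after the first has a set that meets the preceding one. Hence
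$$\pi(w')\ge\frac{\pi(w)}{12M(12\Delta)^{2k}},\qquad\Phi(f_{w'})\ge\Phi(f_w)+ks .$$

Call a set *touched* if it meets a set on which Fix was called. We claim that no touched set $Q'$ is defective at the end. Consider the last correcting letter whose set meets $Q'$. When the call that appended this letter returns, $Q'$ is not defective. The state on $Q'$ never changes after that letter, which proves the claim.

Every set that is defective under $f_{w'}$ is therefore disjoint from $Q_0$ and has the same defect under $f_w$. Take a disjoint family of such sets that attains $V(f_{w'})$, and add $Q_0$ to it. This shows that $V(f_w)\ge V(f_{w'})+s$.

**Accuracy.** Passing from $w$ to $w'$ multiplies the weight (3) by at least
$$\frac{e^{\varepsilon s/3}}{12M}\Big(\frac{e^{\varepsilon s/(3L)}}{144\Delta^2}\Big)^k\ \ge\ \frac{2^k}\beta .$$
For fixed $k$ the map $w\mapsto w'$ is injective, since deleting the last $2k-1$ letters recovers $w$. By the injection principle, a wrong answer has probability at most $\sum_{k\ge1}\beta2^{-k}=\beta$. ∎

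## 7 Discussion

**Running time.** Unlike the algorithm of [17], our mechanisms sample from very large sets, and we do not know how to implement them efficiently. The constants in Theorem 4.3 are also far from practical.

**Intermediate ratios.** For $3.001<\rho\le7$ the reduction of Theorem 5.4 still applies, but we can only place the optimal error between the two expressions in Theorem 1.2. We have not optimized either endpoint, and we do not know the ratio at which the $d^2$ term disappears.

**Large MinPts.** As in [17], the lower bounds concern guarantees that hold for every $m>\tau$. They do not exclude a smaller $\tau$ when $m$ is much larger than $d^2/\varepsilon$.

## References

[1] M. Ankerst, M. Breunig, H.-P. Kriegel, J. Sander. OPTICS: Ordering points to identify the clustering structure. SIGMOD 1999.

[2] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

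[3] R. Campello, D. Moulavi, J. Sander. Density-based clustering based on hierarchical density estimates. PAKDD 2013.

[4] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9, 2014.

[5] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[6] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD 1996.

[7] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[8] J. Gan, Y. Tao. DBSCAN revisited: Mis-claim, un-fixability, and approximation. SIGMOD 2015.

[9] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory 61, 1996.

[10] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.

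[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. arXiv:2212.11967.

[12] M. K. Goh, H. Hatami. Communication complexity of point-line incidences over the reals. arXiv:2606.25192.

[13] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[16] R. Moser. A constructive proof of the Lovász local lemma. STOC 2009.

[17] Y. Qiu, K. Yi. Approximate DBSCAN under differential privacy. arXiv:2508.08749.

[18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.

[19] J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. SIGMOD 2016.

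[20] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

[21] Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.
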